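\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Uniqueness of Low-Rank Matrix Completion by Long Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singer and Cucuringu proposed two rank tests for the uniqueness of a generic low-rank matrix completion. The rank of the completion matrix decides local uniqueness, and a stress matrix of the largest possible rank certifies global uniqueness. Existing proofs of the global test use semialgebraic or algebraic geometry to show that all solutions have the same stresses. We obtain this fact by formally differentiating the equations which say that two solutions fit the same data. The differentiation is justified by one long division of polynomials. This gives short, self-contained proofs of both tests, for Gram matrices and for rectangular matrices, in every rank and at every generic configuration.
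\end{abstract}

\section{Introduction}

When do some entries of a matrix of rank $d$ determine all the others? The question arises whenever a factor model is fitted to incomplete data, as in collaborative filtering or structure from motion. The entries of such a matrix are inner products of vectors in $\mathbb{R}^d$, so the question resembles the one asked in rigidity theory, where the data are distances.

Singer and Cucuringu \cite{SC} turned this resemblance into randomized tests, modeled on the rigidity theorems of Asimow and Roth \cite{AR}, Connelly \cite{Connelly}, and Gortler, Healy, and Thurston \cite{GHT}. They present their main result as four algorithms, supported by the analogy. Stated as a theorem, it makes the following assertions about a generic Gram matrix (respectively, rectangular matrix) of rank $d$.
\begin{itemize}
\item The completion is locally unique if and only if the completion matrix has nullity $d(d-1)/2$ (respectively, $d^2$).
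\item If in addition some stress matrix has nullity $d$ (respectively, $2d$), then the completion is globally unique.
\item With probability one, a random configuration and a random stress reveal whether these rank conditions hold.
\end{itemize}
We prove all three assertions. The 2009 preprint also treats a failed stress test as proof of non-uniqueness. That converse is false in every rank, as we recall below, and the journal version \cite{SCjournal} proposes the stress condition only as a sufficient one.

The hard assertion is the second. It was proved by Jackson, Jord\'an, and Tanigawa \cite{JJT14} for Gram matrices and by Kir\'aly, Theran, and Tomioka \cite{KTT} for rectangular matrices; see \cite{CMNT} for extensions to tensors. Its difficulty lies in a principle due to Connelly: if $p$ is generic and $q$ produces the same measurements, then $p$ and $q$ have the same stresses. Here $q$ may be far from $p$, and it is not assumed to be generic. Connelly's argument \cite{Connelly}, on which \cite{JJT14} relies, uses the theory of semialgebraic sets and constructs a diffeomorphism between neighborhoods of $p$ and $q$. The other established route passes to the Zariski closure of the set of all measurements, shows that the data form a smooth point of this variety, and identifies the stresses with its normal vectors. A concise account, which rests on the theorems of Chevalley and Bertini, is given by Garamv\"olgyi \cite[Section 2]{Gar}.

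Our argument needs neither the neighborhoods nor the variety. Let $f$ be the measurement map. Given any velocity $\dot p$, we assign a formal velocity to the coordinates of $q$, one at a time, so that every integer polynomial equation satisfied by $(p,q)$ remains true after differentiation. The equation $f(p)=f(q)$ then gives
\[
Df(p)\,\dot p=Df(q)\,\dot q .
\]
So the column space of $Df(p)$ lies in that of $Df(q)$. Since the rank is largest at generic points, the two spaces are equal, and this is Connelly's principle. The same formal velocities handle the local test.

The device itself is classical. It is the extension theorem for derivations in characteristic zero \cite[Chapter VIII, \S5]{Lang}, which also underlies generic smoothness and the Jacobian criterion for algebraic independence. Our contribution is the shortcut of applying it directly to the pair $(p,q)$, which we have not seen in the literature on rigidity or completion. We prove it in the form that we need. Thus the global test uses only linear algebra and polynomial arithmetic. One direction of the local test also uses the local existence of solutions to an ordinary differential equation.

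Section \ref{sec:generic} collects the definitions and proves three lemmas on generic points. Sections \ref{sec:gram} and \ref{sec:rect} deduce the tests for Gram matrices and for rectangular matrices. Section \ref{sec:comb} recovers the combinatorial characterizations of \cite{SC} in rank one, and Section \ref{sec:summary} contains closing remarks.

\section{Generic points: basic definitions and results}
\label{sec:generic}

Unless stated otherwise, polynomials have integer coefficients. A \emph{relation} of a point $z\in\mathbb{R}^k$ is a polynomial that vanishes at $z$. A point is \emph{generic} if its only relation is the zero polynomial. There are countably many polynomials, so almost every point is generic.

If $p$ is generic and $M(x)$ is a matrix of polynomials, then:
\begin{itemize}
\item[(a)] $\rank M(q)\le\rank M(p)$ for every $q$, because a minor that vanishes at $p$ vanishes identically.
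\item[(b)] $\nul M(p)$ has a basis $h_1(p),\dots,h_s(p)$, where each $h_l$ is a vector of polynomials with $M(x)h_l(x)\equiv0$. Indeed, find a basis by Gaussian elimination and clear denominators. The equations $Mh_l=0$ hold at $p$, hence identically.
\end{itemize}

Given a point $z$, a \emph{velocity} $\dot z\in\mathbb{R}^k$, and a polynomial $F$, write $\dot F=\nabla F(z)\cdot\dot z$. We call $\dot z$ \emph{admissible} for $z$ if $\dot F=0$ for every relation $F$ of $z$. No actual motion is involved. The zero velocity is admissible for every point, and every velocity is admissible for a generic point.

\begin{lemma}\label{lem:extend}
Let $\dot z$ be admissible for $z$, and let $a\in\mathbb{R}$. Then $(\dot z,\dot a)$ is admissible for $(z,a)$ for some $\dot a\in\mathbb{R}$. Moreover, every $\dot a$ will do, unless $(z,a)$ has a relation $H(x,t)$ for which $H(z,t)$ is not identically zero in $t$.
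\end{lemma}

\begin{proof}
Call a polynomial $F=\sum_l c_l(x)t^l$ \emph{old} if every $c_l$ is a relation of $z$. In that case $c_l(z)=\dot c_l=0$ for all $l$, so $\dot F=0$ for any choice of $\dot a$. If all relations of $(z,a)$ are old, we are done.

Otherwise, among the relations that are not old choose one of least degree $r$ in $t$, say $H=c(x)t^r+\cdots$. Relations of degree $0$ are old, so $r\ge1$. Also $c(z)\neq0$, or else we could delete the leading term. Therefore $\partial H/\partial t$ is not old. Its degree is less than $r$, so it does not vanish at $(z,a)$. Hence we can choose $\dot a$ so that
\[
\dot H=\nabla_xH(z,a)\cdot\dot z+\frac{\partial H}{\partial t}(z,a)\,\dot a=0 .
\]
Now let $F$ be any relation of $(z,a)$. Long division in $t$ gives
\[
c^{\,e}F=AH+R,\qquad \deg_tR<r,
\]
for some $e\geq 0$ and polynomials $A,R$. The remainder $R$ is a relation, so it is old. Since $F$ and $H$ vanish at $(z,a)$, the product rule gives $c(z)^e\dot F=A(z,a)\dot H+\dot R=0$. Thus $\dot F=0$.
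\end{proof}

By repeating this step, we can extend an admissible velocity to any finite list of additional coordinates.

In the next two lemmas $p\in\mathbb{R}^k$ is generic and $f:\mathbb{R}^k\to\mathbb{R}^m$ is a polynomial map with Jacobian matrix $Df$. The first is Connelly's principle.

\begin{lemma}\label{lem:global}
If $f(q)=f(p)$, then $Df(q)$ and $Df(p)$ have the same column space, and hence the same left null space.
\end{lemma}

\begin{proof}
Any $\dot p$ is admissible for $p$. Extend it to an admissible velocity $(\dot p,\dot q)$ for $(p,q)$. The components of $f(x)-f(y)$ are relations of $(p,q)$, so $Df(p)\dot p=Df(q)\dot q$. Thus $\col Df(p)\subseteq\col Df(q)$, and equality follows from (a).
\end{proof}

The second is a form of the Asimow--Roth theorem and of the Jacobian criterion. It is needed only for the statements about local completion.

\begin{lemma}\label{lem:local}
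Let $g$ be another polynomial map on $\mathbb{R}^k$, and let $Y=\{q: f(q)=f(p)\}$. The following are equivalent:
\begin{itemize}
\item[(i)] $\nul Df(p)\subseteq\nul Dg(p)$;
\item[(ii)] $g$ takes finitely many values on $Y$;
\item[(iii)] $g(q)=g(p)$ for all $q\in Y$ sufficiently close to $p$.
\end{itemize}
\end{lemma}

\begin{proof}
Each condition can be checked one component of $g$ at a time, so let $g$ be a single polynomial.

Assume (i), and put $z=f(p)$ and $a=g(p)$. If $(\dot z,\dot a)=(0,1)$ were admissible for $(z,a)$, we could extend it to $(z,a,p)$. Differentiating $z=f(p)$ and $a=g(p)$ would give $Df(p)\dot p=0$ and $Dg(p)\dot p=1$, contrary to (i). By Lemma \ref{lem:extend}, then, $(z,a)$ has a relation $H$ with $H(z,t)\not\equiv0$. The polynomial $H(f(x),g(x))$ vanishes at $p$, hence everywhere. So for $q\in Y$ the number $g(q)$ is one of the finitely many roots of $H(z,t)$. This proves (ii).

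Continuity of $g$ shows that (ii) implies (iii).

Assume (iii), and let $h$ be one of the polynomial vectors given by (b) for $M=Df$. Solve $\gamma'(t)=h(\gamma(t))$, $\gamma(0)=p$, for small $t$. Since $Df\,h\equiv0$, the curve $\gamma$ stays in $Y$. So $g(\gamma(t))$ is constant near $t=0$, and $Dg(p)h(p)=0$. The vectors $h(p)$ span $\nul Df(p)$, which proves (i).
\end{proof}

\section{Gram matrices}
\label{sec:gram}

Let $n\ge d\geq 1$, and let $p=(p_1,\dots,p_n)\in\mathbb{R}^{dn}$ be a generic configuration of vectors in $\mathbb{R}^d$. In particular, any $d$ of the vectors are linearly independent. Let $P$ be the $d\times n$ matrix with columns $p_i$, and let $J=P^TP$. We write $Q$ and $\dot P$ for the matrices formed in the same way from $q$ and $\dot p$.

The observed positions of $J$ are the edges of an undirected graph $G$ with edge set $E$, with loops for diagonal positions. Put
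\[
f(p)=(p_i\cdot p_j)_{(i,j)\in E},\qquad g(p)=P^TP .
\]
A \emph{completion} is a positive semidefinite matrix of rank at most $d$ that agrees with $J$ on $E$. Equivalently, it is a matrix $g(q)$ with $f(q)=f(p)$. The framework $G(p)$ is \emph{globally completable} if $f(q)=f(p)$ implies $g(q)=J$, that is, if it forces $q$ to be an orthogonal image of $p$. It is \emph{locally completable} if this implication holds for all $q$ near $p$.

For example, let $n=d+1$ and suppose that only the last diagonal entry is missing. For $d=2$ the pattern is
\begin{equation}\label{eq:corner}
\begin{pmatrix} *&*&*\\ *&*&*\\ *&*&? \end{pmatrix}.
\end{equation}
Every completion has determinant zero. This is a linear equation for the missing entry, and its coefficient is a nonzero $d\times d$ minor of $J$. So the framework is globally completable.

\subsection{Local completion and the completion matrix}

The \emph{completion matrix} is $C_G(p)=Df(p)$. It sends $\dot p$ to $(p_i\cdot\dot p_j+p_j\cdot\dot p_i)_{(i,j)\in E}$.

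\begin{theorem}\label{thm:gram-local}
A generic framework $G(p)$ is locally completable if and only if
\[
\dim\nul C_G(p)=d(d-1)/2,
\]
and this happens if and only if there are finitely many completions.
\end{theorem}

\begin{proof}
The space $\nul Dg(p)$ consists of the solutions of $\dot P^TP+P^T\dot P=0$. For such a solution, $Px=0$ implies $P^T\dot Px=0$ and hence $\dot Px=0$. So $\dot P=AP$ for a unique $d\times d$ matrix $A$, and the equation becomes $A+A^T=0$. Thus $\nul Dg(p)$ has dimension $d(d-1)/2$. It is contained in $\nul C_G(p)$, so the displayed condition is condition (i) of Lemma \ref{lem:local}.
\end{proof}

Local completability forces every row of $J$ to have at least $d$ observed entries. If row $i$ has fewer, choose $\dot p_i\ne0$ orthogonal to all $p_j$ with $(i,j)\in E$, and let the other velocities be zero. Then $Df(p)\dot p=0$. But $\dot p_i\cdot p_j\ne0$ for some $j$, so $Dg(p)\dot p\neq0$.

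\subsection{Global completion from stress matrices}

A \emph{stress} of $G(p)$ is a vector $\omega$ in the left null space of $C_G(p)$. Its \emph{stress matrix} $\Omega$ is the symmetric $n\times n$ matrix with $\Omega_{ij}=\omega_{ij}$ on edges with $i\neq j$, with $\Omega_{ii}=2\omega_{ii}$ on loops, and with zeros elsewhere. For any configuration $q$,
\[
\omega^TC_G(q)\dot q=\sum_i\dot q_i\cdot\sum_j\Omega_{ij}q_j ,
\]
so $\omega$ is a stress of $G(q)$ exactly when $\Omega Q^T=0$.

Following \cite{GHT}, we consider the common null space $N$ of all stress matrices of $G(p)$. It contains the $d$-dimensional space $\col P^T$.

\begin{theorem}\label{thm:gram-global}
Let $p$ be generic. If $\dim N=d$ and every row of $J$ has at least $d$ observed entries, then $G(p)$ is globally completable. In particular, this holds if $G(p)$ is locally completable and has a stress matrix of nullity $d$.
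\end{theorem}

\begin{proof}
Let $f(q)=f(p)$. By Lemma \ref{lem:global}, every stress of $G(p)$ is a stress of $G(q)$. So the rows of $Q$ lie in $N=\col P^T$, that is, $Q=AP$ for some $A$. With $S=A^TA-I$ we have
\[
q_i\cdot q_j-p_i\cdot p_j=(Sp_i)\cdot p_j\qquad\text{for all }i,j.
\]
For each $i$ the left side vanishes for at least $d$ values of $j$. The corresponding vectors $p_j$ span $\mathbb{R}^d$, so $Sp_i=0$. Hence $Q^TQ=J$.
\end{proof}

When $n>d$, the hypothesis on the rows follows from $\dim N=d$. Indeed, a nonzero vector of $\col P^T$ has fewer than $d$ zero entries, so the unit vector $e_i$ is not in $N$. Some stress matrix therefore has a nonzero $i$th column. This column is a linear dependence among the $p_j$, so it has more than $d$ nonzero entries. Thus for $n>d$ a stress matrix of rank $n-d$ is sufficient by itself.

The stress condition is not necessary. In the example with one missing diagonal entry, the last column of a stress matrix has at most $d$ nonzero entries, so it is zero. By symmetry the last row is zero, and then the same argument applies to every other column. So $\Omega=0$ has nullity $d+1$, although the completion is unique.

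\subsection{The randomized tests}

The tests of \cite{SC} use only the graph. In exact arithmetic they run as follows.
\begin{enumerate}
\item Draw a configuration $p'$ from a probability density on $\mathbb{R}^{dn}$.
\item If $\dim\nul C_G(p')>d(d-1)/2$, report that $G$ is not locally completable and stop. Otherwise report that it is.
\item Draw a stress from a probability density on the space of stresses of $G(p')$. If its stress matrix has nullity $d$, report that $G$ is globally completable.
\end{enumerate}
The configuration $p'$ is generic with probability one. The next proposition shows that the outcome then applies to the unknown $p$, and that step 3 almost surely finds a certificate whenever one exists.

\begin{proposition}\label{prop:random}
Let $p$ and $p'$ be generic. Then $\rank C_G(p)=\rank C_G(p')$. If $G(p)$ has a stress matrix of rank $r$, then almost every stress matrix of $G(p')$ has rank at least $r$.
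\end{proposition}

\begin{proof}
The first claim follows from (a). Take $h_1,\dots,h_s$ from (b) for $M=C_G^T$. By (a), the vectors $h_l(p')$ are independent, so they form a basis of the stresses of $G(p')$. By hypothesis, some $r\times r$ minor of the stress matrix of $\sum_lt_lh_l(x)$ is a nonzero polynomial in $(x,t)$. Since $p'$ is generic, setting $x=p'$ leaves a nonzero real polynomial in $t$, and this is nonzero for almost every $t$.
\end{proof}

\section{General rectangular matrices}
\label{sec:rect}

Let $n_1,n_2\ge d$ and $X=UV^T$, where $U$ has rows $u_1,\dots,u_{n_1}\in\mathbb{R}^d$, the matrix $V$ has rows $v_1,\dots,v_{n_2}\in\mathbb{R}^d$, and $(u,v)$ is generic. The observed positions form a bipartite graph $G$ with edge set $E$. Now put
\[
f(u,v)=(u_i\cdot v_j)_{(i,j)\in E},\qquad g(u,v)=UV^T,\qquad C_G(u,v)=Df(u,v).
\]
A completion is any real matrix of rank at most $d$ that agrees with $X$ on $E$. Local and global completability are defined through $f$ and $g$ as before.

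\begin{theorem}\label{thm:rect-local}
A generic framework $G(u,v)$ is locally completable if and only if $\dim\nul C_G(u,v)=d^2$, and this happens if and only if there are finitely many completions.
\end{theorem}

\begin{proof}
Suppose that $\dot UV^T+U\dot V^T=0$. Multiplying by a right inverse of $V^T$ gives $\dot U=UA$ for a unique $d\times d$ matrix $A$, and the equation becomes $\dot V=-VA^T$. So $\nul Dg(u,v)$ is a subspace of $\nul C_G(u,v)$ of dimension $d^2$, and Lemma \ref{lem:local} applies.
\end{proof}

As in the Gram case, giving a velocity to a single vector shows that local completability requires at least $d$ observed entries in every row and in every column.

Write a stress as an $n_1\times n_2$ matrix $\tilde\Omega$ that vanishes off $E$. The equation $\omega^TC_G(u,v)=0$ then reads $\tilde\Omega V=0$ and $\tilde\Omega^TU=0$. The stress matrix of \cite{SC} is
\[
\Omega=\begin{pmatrix}0&\tilde\Omega\\ \tilde\Omega^T&0\end{pmatrix}.
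\]
Let $N\supseteq\col V$ be the common null space of all the stresses $\tilde\Omega$.

\begin{theorem}\label{thm:rect-global}
Let $(u,v)$ be generic. If $\dim N=d$ and every row of $X$ has at least $d$ observed entries, then $G(u,v)$ is globally completable. In particular, this holds if $G(u,v)$ is locally completable and has a stress matrix $\Omega$ of nullity $2d$.
\end{theorem}

\begin{proof}
Let $X'=U'V'^T$ be a completion. Lemma \ref{lem:global} gives $\tilde\Omega V'=0$ for every stress of $G(u,v)$, so $V'=VB$ for some $B$. Hence $X'-X=ZV^T$ with $Z=U'B^T-U$. Each row of $Z$ is orthogonal to at least $d$ of the vectors $v_j$, so $Z=0$.

For the last statement, note that $\tilde\Omega$ and $\tilde\Omega^T$ each have nullity at least $d$. If $\Omega$ has nullity $2d$, then both nullities equal $d$, and so $\dim N=d$.
\end{proof}

Nullity $2d$ can occur only when $n_1=n_2$. For arbitrary shapes, Theorem \ref{thm:rect-global} applied to $X$ or to $X^T$ shows that local completability and a stress of rank $\min(n_1,n_2)-d$ suffice; compare \cite{KTT}. Proposition \ref{prop:random} and its proof carry over unchanged, so the randomized tests are valid with $d^2$ and $2d$ in place of $d(d-1)/2$ and $d$. The converse of the stress test fails again for a $(d+1)\times(d+1)$ matrix with one missing entry.

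\section{Combinatorial description in rank one}
\label{sec:comb}

For $d=1$, Singer and Cucuringu also describe the completable graphs. For completeness we derive their descriptions by the familiar rescaling argument, which needs only that all coordinates are nonzero. A loop counts as an odd cycle, and minimality refers to the deletion of edges.

\begin{proposition}
In the rank-one Gram problem, $G$ is locally completable if and only if every component contains an odd cycle. It is globally completable if and only if it is also connected. In either case $G$ is minimal exactly when every component is a tree together with one edge that closes an odd cycle.
\end{proposition}

\begin{proof}
Write $q_i=r_ip_i$. The constraints become $r_ir_j=1$ for $(i,j)\in E$. On a bipartite component we can take $r=t$ on one side and $r=1/t$ on the other, which changes a diagonal entry continuously. On a component with an odd cycle, the values of $r$ alternate between some $t$ and $1/t$ along every walk. The cycle forces $t=1/t$, so $r$ is constant on the component, with value $1$ or $-1$. If there are $c$ components and all have odd cycles, there are therefore exactly $2^{c-1}$ completions.

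An odd cycle with one edge removed extends to a spanning tree of its component, so a minimal graph has the stated form. Conversely, deleting any edge from a graph of that form leaves a component that is a tree.
\end{proof}

\begin{proposition}
In the rank-one rectangular problem, local completability, global completability, and connectivity of $G$ are equivalent. The minimal graphs are the spanning trees.
\end{proposition}

\begin{proof}
Write $u_i'=r_iu_i$ and $v_j'=s_jv_j$. The constraints become $r_is_j=1$ for $(i,j)\in E$. If $G$ is connected, all the $r_i$ equal some $t$ and all the $s_j$ equal $1/t$, so $X$ is unchanged. Otherwise some row $i$ and some column $j$ lie in different components. Taking $r=t$ and $s=1/t$ on the component of row $i$ alone changes $X_{ij}$ continuously.
\end{proof}

In particular, the forests in the rectangular statement of \cite{SC} must be read as spanning trees, in agreement with the edge count given there.

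\section{Summary and Discussion}
\label{sec:summary}

Both completion tests follow from the fact that an admissible velocity can be extended by one more coordinate. The whole proof of the global test consists of Lemma \ref{lem:extend}, Lemma \ref{lem:global}, and the few lines of linear algebra in Theorem \ref{thm:gram-global} or Theorem \ref{thm:rect-global}. These steps never use the order or the topology of the real numbers, so they also exclude complex solutions other than the given matrix. Since Lemma \ref{lem:global} holds for any polynomial measurements, it can replace the corresponding step in Connelly's theorem on global rigidity as well.

The stress test remains one-sided, and in the real Gram problem some such limitation is unavoidable. Jackson, Jord\'an, and Tanigawa \cite{JJT16} showed that in rank two a graph can be globally completable at one generic configuration and not at another. No test that sees only the graph can therefore decide uniqueness for each individual generic matrix.

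\end{document}
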